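\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\par\medskip\noindent\textit{Proof.}\ }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\textbf{Multiple-set linear canonical analysis with S-estimator\\[2pt] in growing dimension}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We study multiple-set linear canonical analysis based on an S-estimator of scatter when the total dimension $q$ may grow with the sample size $n$. The data are elliptical, no moment is assumed, and the number and sizes of the sets are arbitrary. A linear expansion in operator norm is proved under the growth condition $q/n\to0$. Under the same condition, the robust statistic for mutual non-correlation has a chi-square approximation once it is divided by a new constant computed from leverages, and its local power is obtained.

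\section{Introduction}

Let $X=(X_1,\dots,X_K)$, $K\ge2$, be a random vector in $\mathbb{R}^{p_1}\times\dots\times\mathbb{R}^{p_K}=\mathbb{R}^q$ with positive definite scatter operator $V$. Denoting by $P_k$ the orthogonal projection onto the $k$-th factor, put
\[
f(A)=\sum_{k=1}^KP_kAP_k,\qquad g(A)=A-f(A),\qquad \mathbb{T}(A)=f(A)^{-1/2}g(A)f(A)^{-1/2}.
\]
Multiple-set linear canonical analysis (MSLCA) amounts to the spectral analysis of $T=\mathbb{T}(V)$, whose eigenvalues are the canonical coefficients (see \cite{nkiet}). Mutual non-correlation of the $K$ sets is the hypothesis $\mathscr{H}_0:T=0$, which consists of $d=\sum_{k>\ell}p_kp_\ell$ restrictions. Djemby Bivigou and Nkiet \cite{dn} estimated $T$ from an S-estimator of $V$. For fixed $q$ and finite fourth moments, they obtained asymptotic normality and a $\chi^2_d$ test of $\mathscr{H}_0$ (their Theorems 4.1 and 4.2). The limit theory of multivariate S-estimators (\cite{davies}, \cite{lop89}, \cite{lop97}, \cite{lgr}) already allows the moment condition to be dropped, but it too is for fixed $q$. For regression S-estimators, asymptotic normality is proved in \cite{smucler} essentially when the cube of the dimension is $o(n)$. For the non-robust test, central limit theorems are known even when $q$ is proportional to $n$ (\cite{bhpz}, \cite{bhxz}). They assume Gaussian data, or linear images of independent coordinates with more than four moments. This excludes every non-Gaussian elliptical law, for which uncorrelated sets are dependent.

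Here both theorems of \cite{dn} are extended to $q=o(n)$, for all partitions, and the power of the test is found. The main result is Theorem 4.2. Two difficulties arise. The estimator is the global solution of a non-convex problem in about $q^2/2$ parameters, which may be far more than $n$. Also, the test statistic must be normalized with relative error $o(d^{-1/2})$, which may be far less than $n^{-1/2}$. We ask for one more derivative of the loss than \cite{dn}, and we do not treat $q$ proportional to $n$.

Several ideas are borrowed. The comparison of robust weights with functions of the radii comes from the study of monotone M-estimators in \cite{cps}. Spectral bounds like Lemma 1(iii) are used for Tyler's estimator in \cite{fm} and for ellipsoid fitting in \cite{bmmp}. Deleting the diagonal of a quadratic statistic is the device of \cite{cq}. Section 2 describes the estimator, and Section 3 its influence function and the normalizing constant. The theorems are stated in Section 4 and proved in Sections 5 and 6.

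\section{Estimation of MSLCA in growing dimension}

The quantities $q,K,p_1,\dots,p_K,\mu$ and $V$ may all depend on $n$. We write $\|A\|_p$ for the Schatten norms, so that $p=1,2,\infty$ give the trace, Hilbert--Schmidt and operator norms, and $\ip AB=\tr(AB^\top)$. A loss $\xi$, acting on \emph{squared} distances, and a number $b_0\in(0,1)$ are fixed. The model and the loss are as follows.

\medskip\noindent$(\mathscr{A}_1)$: $X$ has density $\det(V)^{-1/2}h_q\big((x-\mu)^\top V^{-1}(x-\mu)\big)$, where $h_q$ depends only on $q$ and has a continuous negative derivative.

\medskip\noindent$(\mathscr{A}_2)$: $\xi$ is of class $C^2$ on $[0,\infty)$ and strictly increasing on $[0,1]$, with $\xi(0)=0$ and $\xi=1$ on $[1,\infty)$.

\medskip\noindent
Put $w=\xi'$ and $s=(X-\mu)^\top V^{-1}(X-\mu)$. The scale of $V$ does not affect $T$, and we fix it by $\E\,\xi(s)=b_0$. As is implicit in \cite{dn}, the inner products of the $K$ factors are chosen so that $f(V)=\I$; thus $V=\I+T$. This choice affects neither the canonical coefficients nor the test. The next two conditions are automatic for a fixed distribution.

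\medskip\noindent$(\mathscr{A}_3)$: $\beta=\E(sw(s))$ is at least $\beta_0>0$ for all $q$.

\medskip\noindent$(\mathscr{A}_4)$: the spectrum of $\I+T$ stays in a fixed compact subset of $(0,\infty)$.

\medskip\noindent
Tukey's biweight $\xi(t)=1-(1-t)_+^3$ satisfies $(\mathscr{A}_2)$. With this loss, $(\mathscr{A}_3)$ holds for Gaussian laws and for Student laws with any fixed number of degrees of freedom, including the Cauchy law. Indeed, as $q\to\infty$, $s$ then converges in law to a constant in $(0,1)$ or to a variable with positive density.

Given independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, the S-estimator $(\wt\mu_n,\wt V_n)$ minimizes $\det\wt V_n$ subject to
\[
\frac1n\sum_{i=1}^n\xi(D_i)\le b_0,\qquad D_i=(X^{(i)}-\wt\mu_n)^\top\wt V_n^{-1}(X^{(i)}-\wt\mu_n).
\]
A minimizer exists almost surely when $n(1-b_0)\ge q+1$ (\cite{lgr}, Corollary 1). Ties are broken in a measurable, affine equivariant way, for instance after mapping the first $q+1$ observations to a fixed simplex. The constraint is active, since otherwise $\wt V_n$ could be shrunk. If $\sum D_iw(D_i)>0$, Lagrange's rule gives
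\begin{equation}\label{ee}
\sum_iw(D_i)(X^{(i)}-\wt\mu_n)=0,\qquad
\wt V_n=\frac{q\sum_iw(D_i)(X^{(i)}-\wt\mu_n)(X^{(i)}-\wt\mu_n)^\top}{\sum_iD_iw(D_i)}.
\end{equation}
The estimator and the test statistic of \cite{dn} are $\wt T_n=\mathbb{T}(\wt V_n)$ and $\wt S_n=\frac12\|\wt T_n\|_2^2$.

\section{Influence function and normalizing constant}

Let $\varphi(A)=g(A)-\frac12f(A)T-\frac12Tf(A)$ be the derivative of $\mathbb{T}$ at $V$, so that $\varphi(V)=0$, and let
\[
\gamma=1+\frac2{q+2}\,\frac{\E(s^2w'(s))}{\beta},\qquad
\kappa=\frac q{q+2}\,\frac{\E(s^2w(s)^2)}{\beta^2\gamma^2}.
\]
Integration by parts shows that $\gamma$ is a positive multiple of $-\int t^{q/2+1}w(t)h_q'(t)\,dt$, so $\gamma>0$. In this notation the influence function of \cite{dn}, Theorem 3.1, evaluated at $X$, is
\[
Z(X)=\frac{q\,w(s)}{\beta\gamma}\,\varphi\big((X-\mu)(X-\mu)^\top\big).
\]
The number $\kappa$ is the usual variance factor of an S-estimator of shape \cite{lop89}. It must replace the constant $\kappa_0$ of \cite{dn}, in whose derivation the scalar factor of $Z(X)$ is left unsquared and $q(q+1)$ stands for $q(q+2)$. At the Gaussian law, $\kappa_0$ equals $(q+2)/(q+1)$ whatever the loss.

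Denoting by $\wt V_{k.n}$ and $\wt\mu_{k.n}$ the $k$-th blocks of $\wt V_n$ and $\wt\mu_n$, we define the weighted leverage of observation $i$ in set $k$ by
\[
l_{ik}=\frac{q\,w(D_i)}{\sum_jD_jw(D_j)}\,(X_k^{(i)}-\wt\mu_{k.n})^\top\wt V_{k.n}^{-1}(X_k^{(i)}-\wt\mu_{k.n}),
\]
and we put
\[
\wh L_n=\sum_{i=1}^n\sum_{k>\ell}l_{ik}l_{i\ell},\qquad
\wh\gamma_n=1+\frac2{q+2}\,\frac{\sum_iD_i^2w'(D_i)}{\sum_iD_iw(D_i)},\qquad
\wh\kappa_n=\frac{n\wh L_n}{d\,\wh\gamma_n^{\,2}}.
\]
These quantities are well defined with probability tending to one, and they require no knowledge of $h_q$.

\section{Asymptotic distributions}

We begin with the estimator. Putting $\ov Z_n=n^{-1}\sum_iZ(X^{(i)})$, we have:

\head{Theorem 4.1.}\textsl{Assume $(\mathscr{A}_1)$--$(\mathscr{A}_4)$ and $q/n\to0$.}

\smallskip\noindent(i) \textsl{$\|\wt T_n-T\|_\infty=O_P(\sqrt{q/n})$ and $\|\wt T_n-T-\ov Z_n\|_\infty=o_P(\sqrt{q/n})$.}

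\smallskip\noindent(ii) \textsl{Let $A_n$ be deterministic symmetric operators with $\|A_n\|_2\le1$ and $\operatorname{Var}\ip{A_n}{Z(X)}\to v^2$. If $q\min(\|A_n\|_1,\|T\|_2)=o(\sqrt n)$, then $\sqrt n\,\ip{A_n}{\wt T_n-T}$ converges in law to $N(0,v^2)$.}

\bigskip\noindent
For a fixed distribution, (ii) is Theorem 4.1 of \cite{dn}. Under $\mathscr{H}_0$ its last condition is void. By (i) and Weyl's inequality, all the canonical coefficients are estimated simultaneously at the rate $\sqrt{q/n}$.

We turn to the test. Putting $\Lambda_n=n\|T\|_2^2/(2\kappa)$ and denoting by $\chi_d^2(\Lambda)$ a chi-square variable with noncentrality $\Lambda$, we have:

\head{Theorem 4.2.}\textsl{Assume $(\mathscr{A}_1)$--$(\mathscr{A}_4)$ and $q/n\to0$, the numbers $K\ge2$ and $p_1,\dots,p_K$ being arbitrary.}

\smallskip\noindent(i) \textsl{If $\Lambda_n=O(\sqrt d)$, and in particular under $\mathscr{H}_0$, then}
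\[
\sup_{x\in\mathbb{R}}\Big|P\big(n\wt S_n/\wh\kappa_n\le x\big)-P\big(\chi_d^2(\Lambda_n)\le x\big)\Big|\longrightarrow0 .
\]
(ii) \textsl{If $\Lambda_n/\sqrt d\to\infty$, then $(n\wt S_n/\wh\kappa_n-d)/\sqrt{2d}\to\infty$ in probability. Hence the power of the chi-square test tends to one at every fixed level.}

\bigskip\noindent
Since (i) holds along every sequence, for each $\epsilon>0$ there is $c>0$ such that, under $\mathscr{H}_0$, the supremum is at most $\epsilon$ whenever $q\le cn$, for all partitions. A fixed number of observations per variable therefore gives any prescribed accuracy.

The exact form of $\wh\kappa_n$ matters. Multiplying it by $1+n^{-1/2}$ shifts the standardized statistic by about $\sqrt{d/(2n)}$, which destroys (i) when $d/n\to\infty$.

The rates in both theorems are sharp. For $K=2$ and Gaussian data with $q\to\infty$, no test of fixed level has power tending to one uniformly over the alternatives with $n\|T\|_2^2=c\sqrt d$, if $c$ is small \cite{risw}. So the order of the detection boundary in (ii) is optimal there. Under $\mathscr{H}_0$, the bounds (\ref{rank}) below give $\|\wt T_n\|_\infty^2\ge q\wt S_n/(2d)$, which is of exact order $q/n$.

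\section{Proof of Theorem 4.1}

\subsection{Notation and standard facts}

By passing to subsequences, we may suppose either that $q$ and the partition are constant, or that $q\to\infty$. The first case is treated in Sections 5.3 and 6.2. \emph{In all the lemmas, $q\to\infty$.} Put
\[
y=\frac qn,\qquad Y_i=V^{-1/2}(X^{(i)}-\mu)=\sqrt{s_i}\,u_i,\qquad x_i=\sqrt y\,u_i,\qquad U_i=u_iu_i^\top-\I/q .
\]
The $u_i$ are uniform on the unit sphere and independent of the $s_i$. Let $(m,G)$ be the S-estimator computed from the $Y_i$. Then $\wt V_n=V^{1/2}GV^{1/2}$, and the $D_i$ are the same for both samples.

By Hoeffding's inequality and the Borel--Cantelli lemma, the sample means of $\xi(s)$, $sw(s)$, $s^2w(s)^2$ and $s^2w'(s)$ almost surely differ from their expectations by $o(1)$. In the lemmas we condition on such radii and regard $s=(s_i)$ as deterministic. The unconditional statements follow by dominated convergence.

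Operations on vectors $\delta\in\mathbb{R}^n$ are coordinatewise, and
\[
\ov\delta=\frac1n\sum_i\delta_i,\qquad|\delta|_p=\Big(\frac1n\sum_i|\delta_i|^p\Big)^{1/p},\qquad
\cM\delta=y\sum_i\delta_iU_i=\sum_i\delta_ix_ix_i^\top-\ov\delta\,\I .
\]
Constants $C,c$ do not depend on $n$, $q$ or the partition. Inequalities between random quantities are meant on events whose probability tends to one. We use three standard facts.

\medskip\noindent\textbf{(F1)} For fixed $p$, a symmetric $A$, a vector $v$ and an orthogonal projection $P$,
\[
\|\ip{U_i}A\|_{L^p}\le\frac{C\|A\|_2}q,\qquad\|\ip{x_i}v\|_{L^p}\le\frac{C\|v\|}{\sqrt n},\qquad
\big\|\,\|Px_i\|\,\big\|_{L^p}\le C\sqrt{\frac{\tr P}n}.
\]
These follow from the Gaussian bounds, since a standard Gaussian vector is $u_i$ times an independent radius. In the space of traceless symmetric operators, $U_i$ is centered with covariance $\sigma\,\mathrm{Id}$, where $\sigma=2/(q(q+2))$. Hence, for linear maps $\Pi_1,\dots,\Pi_j$ of this space and $j\ge2$,
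\begin{equation}\label{cycle}
\E\big(\ip{U_1}{\Pi_1U_2}\ip{U_2}{\Pi_2U_3}\cdots\ip{U_j}{\Pi_jU_1}\big)=\sigma^j\tr(\Pi_1\cdots\Pi_j).
\end{equation}
On this space, $g$ is an orthogonal projection of rank $d$.

\medskip\noindent\textbf{(F2)} Let $F$ be a fixed expression in bounded operator arguments, built from sums, products, transposes, $f$, $g$, and powers $\pm1/2$ or $-1$ of symmetric operators with spectra in a fixed compact subset of $(0,\infty)$. Then $\|\mathrm D^jF[H_1,\dots,H_j]\|_p\le C\prod_i\|H_i\|_{r_i}$ whenever $\sum_i1/r_i=1/p\le1$. This follows from H\"older's inequality, Cauchy's integral formula for the powers, and the fact that $f$ contracts every Schatten norm.

\medskip\noindent\textbf{(F3)} If $O$ is Haar distributed on $SO(q)$, a function of $O$ with Lipschitz constant $\varrho$ for the Hilbert--Schmidt metric has variance at most $C\varrho^2/q$ (\cite{meckes}, Chapter 5). For $O$ independent of the sample, $(OY_i)$ has the same law as $(Y_i)$. So a statistic which, as a function of $O$, is centered and has Lipschitz constant $O_P(\varrho_n)$ is $O_P(\varrho_n/\sqrt q)$.

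To check centering we use the following remark. If $f(\Xi(O))=0$ and $\Xi(\Sigma O)=\Sigma\,\Xi(O)\Sigma$ for all diagonal $\Sigma\in SO(q)$, then $\E\,\Xi(O)=0$. Indeed, for $q\ge3$ the sign of any off-diagonal entry is reversed by some such $\Sigma$.

\subsection{Preliminary lemmas}

\head{Lemma 1.}(i) \textit{For deterministic $\delta$, $\|\cM\delta\|_\infty\le C\sqrt y\,|\delta|_\infty$. In particular $\sum x_ix_i^\top\preceq2\I$, and simultaneously for all $\delta$, $v$ and symmetric $A$,}
\begin{equation}\label{basic}
\Big\|\frac1{\sqrt n}\sum_i\delta_ix_i\Big\|\le2|\delta|_2,\qquad
|(u_i^\top Au_i)_i|_4\le\frac{2\|A\|_4}{q^{1/4}},\qquad
|(\ip{u_i}v)_i|_4\le\frac{2\|v\|}{q^{1/4}}.
\end{equation}
(ii) \textit{If $\delta\in[0,C]^n$ is random and $\ov\delta=o_P(1)$, then $\|\sum\delta_ix_ix_i^\top\|_\infty=o_P(1)$.}

\smallskip\noindent(iii) \textit{There is $\varepsilon_n=o_P(1)$ such that, simultaneously for all $\delta$ and symmetric $A$,}
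\[
\|\cM\delta\|_4\le\varepsilon_nq^{1/4}|\delta|_4,\qquad|(\ip{U_i}A)_i|_2\le\varepsilon_nq^{-1/2}\|A\|_2 .
\]

\pf (i) For a unit vector $v$, the variables $q\ip{u_i}v^2-1$ are centered and uniformly subexponential. Bernstein's inequality and a $1/4$-net of the sphere give, for $|\delta|_\infty\le1$ and $0<t\le1$,
\begin{equation}\label{net}
P(\|\cM\delta\|_\infty>t)\le2\cdot9^qe^{-cnt^2}.
\end{equation}
Take $t=C\sqrt y$. Then (\ref{basic}) follows from $\sum x_ix_i^\top\preceq2\I$, together with $(u^\top Au)^4\le u^\top A^4u$ and $\ip uv^4\le\|v\|^2\ip uv^2$ for unit $u$.

(ii) Fix $t\in(0,1)$ and take $\eta\le t$ so small that $\eta\log(e/\eta)<ct^2/2$. By (\ref{net}) and a union bound, $\|\sum_{i\in\mathcal I}x_ix_i^\top\|_\infty\le2t$ for all sets $\mathcal I$ of at most $\eta n$ indices. The set $\{i:\delta_i>t\}$ is such a set, so $\|\sum\delta_ix_ix_i^\top\|_\infty\le2t+2Ct$.

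(iii) Let $\Gamma_{ij}=y\ip{U_i}{U_j}$ for $i\ne j$, and $\Gamma_{ii}=0$. By (F1), $\|\Gamma_{ij}\|_{L^4}\le C/n$. Applying (\ref{cycle}) to the terms with four distinct indices, we get
\[
\E\tr\Gamma^4\le n^4y^4\sigma^4q^2+C/n\le16/q^2+C/n\longrightarrow0 .
\]
Now $\|\cM\delta\|_2^2\le q\,(y+\|\Gamma\|_\infty)|\delta|_2^2$, and the second inequality is the dual of this bound. Moreover $\|\cM\delta\|_\infty\le6|\delta|_\infty$, even for complex $\delta$. By the Riesz--Thorin theorem for Schatten classes (\cite{simon}, Chapter 2), the norm of $\cM$ for the exponent $4$ is at most the geometric mean of its norms for the exponents $2$ and $\infty$. This gives the first inequality.\eop

The next lemma locates the global minimizer.

\head{Lemma 2.}\textit{We have $\|G-\I\|_\infty+\|m\|=o_P(1)$ and $\ov{Dw(D)}=\beta+o_P(1)$.}

\pf \emph{Step 1: $\tr G^{-1}\le Cq$.} The continuous function $tw(t)$ vanishes outside $(0,1)$. So, by $(\mathscr{A}_3)$, there is $\eta>0$ such that at least $\eta n$ of the $s_i$ lie in $[\eta,1-\eta]$. For $\epsilon\le\eta$, the proportion of indices with $s_i\ge\epsilon$ is at least
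\[
\ov{\xi(s)}-\xi(\epsilon)+\eta\big(1-\xi(1-\eta)\big),
\]
which exceeds $b_0+2\epsilon$ for a small fixed $\epsilon$. At most $b_0n$ indices have $D_i\ge1$. Hence $\mathcal I=\{i:s_i\ge\epsilon,\ D_i<1\}$ has at least $2\epsilon n$ elements.

For unit $v$, the density of $\sqrt q\ip{u_i}v$ is bounded by an absolute constant. So, for small $c$, each $Y_i$ with $s_i\ge\epsilon$ falls in a given slab $\{z:|\ip zv-t|\le c/\sqrt q\}$ with probability at most $\epsilon/2$. Slabs form a class of VC dimension $O(q)$. The largest deviation of their empirical frequencies from the expected ones therefore has mean $O(\sqrt y)$ (\cite{versh}, Section 8.3; the proof uses only independence). Thus no slab contains more than $\epsilon n$ of the points indexed by $\mathcal I$, and
\[
\sum_{i\in\mathcal I}(Y_i-m)(Y_i-m)^\top\succeq\frac{\epsilon nc^2}q\,\I .
\]
Multiply by $G^{-1}$, take traces and use $\sum_{\mathcal I}D_i\le n$.

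\emph{Step 2: $|\xi(D)-\xi(s)|_1=o_P(1)$.} For fixed $t>1$, the radii in $[\eta,1-\eta]$ make the pair $(0,t\I)$ feasible for large $n$. Hence $q^{-1}\log\det G^{-1}\ge-o(1)$. Fix $\varrho>1$, and let $A$ be obtained from $G^{-1}$ by truncating its eigenvalues at $\varrho$. Since $\log^+(t/\varrho)\le t/\varrho$, Step 1 gives
\[
q^{-1}\tr A\ge1+q^{-1}\log\det A\ge1-C/\varrho-o(1).
\]
Let $\Pi$ be the orthogonal projection onto $(A^{1/2}m)^\perp$, and $A'=A^{1/2}\Pi A^{1/2}$. Then $0\preceq A'\preceq\varrho\I$, $\tr A'\ge\tr A-\varrho$, and
\[
D_i\ge\|\Pi A^{1/2}(Y_i-m)\|^2=s_i\,u_i^\top A'u_i=s_i\big(q^{-1}\tr A'+\ip{U_i}{A'}\big).
\]
Because $tw(t)$ and $\xi$ are bounded, $\xi(t)-\xi(\theta t)\le C(1-\theta)_+$ for all $t,\theta\ge0$. Lemma 1(iii) now shows that the mean of $(\xi(s_i)-\xi(D_i))_+$ is at most $C/\varrho+o_P(1)$. It is therefore $o_P(1)$, since $\varrho$ is arbitrary. As $\ov{\xi(D)}=b_0=\ov{\xi(s)}+o(1)$, the claim follows.

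A continuous function that is constant on $[1,\infty)$ is a uniformly continuous function of $\xi$. Hence $|w(D)-w(s)|_1=o_P(1)$ and $|Dw(D)-sw(s)|_1=o_P(1)$. In particular (\ref{ee}) holds.

\emph{Step 3.} By the last relation, some index has both $s_i<1$ and $D_i<1$. So $\|m\|\le1+\|G\|_\infty^{1/2}$, and every index with $w(D_j)\ne0$ or $w(s_j)\ne0$ has $s_j\le C(1+\|G\|_\infty)$. By (\ref{ee}) and Lemma 1(i), (ii),
\[
\ov{Dw(D)}\,G+q\,\ov{w(D)}\,mm^\top=\sum_js_jw(D_j)x_jx_j^\top=\beta\I+o_P(1)(1+\|G\|_\infty)
\]
in operator norm. Hence $\|G\|_\infty\le2$. Next, $\ov{w(D)}\ge\ov{Dw(D)}\ge\beta_0/2$ and
\[
\ov{w(D)}\sqrt q\,m=n^{-1/2}\sum_j\sqrt{s_j}\,w(D_j)x_j .
\]
By (\ref{basic}), replacing $w(D_j)$ by $w(s_j)$ changes the right side by $o_P(1)$, and the new sum has second moment $O(y)$. Thus $\sqrt q\,\|m\|=o_P(1)$, and the preceding display gives $\|G-\I\|_\infty=o_P(1)$.\eop

If $s_i>4$, Lemma 2 shows that both $Y_i$ and $2u_i$ lie outside the fitted ellipsoid. Keeping $(m,G)$, we replace such $Y_i$ by $2u_i$. This changes neither the constraint, nor (\ref{ee}), nor any of our statistics, and minimality is not used again. So from now on $s_i\le4$ and $|D-s|_\infty=o_P(1)$.

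For $t\in[0,\infty)^n$ uniformly close to $s$, define
\[
\mathsf a(t)=\frac{s\,w(t)}{\ov{s\,w(t)}},\qquad
\mathsf c(t)=\frac{\sqrt s\,w(t)}{\big(\ov{w(t)}\;\ov{s\,w(t)}\big)^{1/2}} .
\]
The denominators are bounded below. So these maps have bounded coordinates and are Lipschitz for $|\cdot|_4$. We now construct deterministic distances that include the effect of each observation on its own distance.

\head{Lemma 3.}\textit{There are deterministic $a\in[0,C]^n$, $\tau\in[1,2]$ and $\lambda=1+o(1)$ such that, with $D_i^*=\lambda s_i/(1+y\tau a_i)$,}
\[
a=\mathsf a(D^*),\qquad\ov{\xi(D^*)}=b_0,\qquad\frac1n\sum_i\frac{\tau a_i}{1+y\tau a_i}=1 .
\]
\textit{In particular $|D^*-s|_\infty\to0$ and $|a-sw(s)/\beta|_\infty\to0$.}

\pf Let $\mathcal C=\{a\in[0,C_1]^n:\ov a=1\}$, where $C_1=8\sup w/\beta_0$, and let $a\in\mathcal C$. The left side of the third equation increases strictly with $\tau$. It is at most $1$ at $\tau=1$ and at least $2/(1+2yC_1)>1$ at $\tau=2$. This determines $\tau$. As a function of $\lambda$, $\ov{\xi(D^*)}$ equals $b_0+o(1)$ at $1$ and has derivative at least $\beta_0/2$ on a fixed neighbourhood of $1$, uniformly in $a$. This determines $\lambda=1+o(1)$. The resulting map $a\mapsto\mathsf a(D^*)$ is continuous from $\mathcal C$ to itself, and Brouwer's theorem applies.\eop

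Put $\wt a=\mathsf a(D)$, $\delta=\wt a-a$, and
\[
M=\sum_ia_ix_ix_i^\top,\quad\wt M=\sum_i\wt a_ix_ix_i^\top,\quad
\nu=\frac1{\sqrt n}\sum_i\mathsf c_i(D^*)x_i,\quad\wt\nu=\frac1{\sqrt n}\sum_i\mathsf c_i(D)x_i .
\]
Since $a$ and $\wt a$ have mean $1$, we have $M-\I=\cM a$ and $\wt M-M=\cM\delta$. Also $\E\|\nu\|^2\le Cy$. Equations (\ref{ee}) say that $\wt\nu=(q\,\ov{w(D)}/\ov{sw(D)})^{1/2}m$ and that $G=\wt N/\wt\lambda$, where $\wt\lambda=\ov{Dw(D)}/\ov{sw(D)}=1+o_P(1)$ and
\begin{equation}\label{zi}
\wt N=\wt M-\wt\nu\wt\nu^\top=\sum_iz_iz_i^\top,\qquad
z_i=\sqrt{\wt a_i}\,x_i-\Big(\frac{w(D_i)}{n\,\ov{w(D)}}\Big)^{1/2}\wt\nu .
\end{equation}
The $z_i$ are the vectors $\sqrt{w(D_i)}\,(Y_i-m)$ multiplied by a common scalar. Finally let
\[
\zeta_i=\sum_{j\ne i}a_j\Gamma_{ij},\qquad\alpha_i=s_i^2w'(s_i)/\beta .
\]

\head{Lemma 4.}\textit{We have $|\zeta|_4=O_P(n^{-1/2})$ and}
\[
|\delta+\alpha\zeta|_4=o_P(n^{-1/2}),\qquad\|\wt M-M\|_4=o_P(q^{1/4}n^{-1/2}),\qquad\|\wt\nu-\nu\|=O_P(n^{-1/2}).
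\]

\pf Remainders indexed by $i$ are measured in $|\cdot|_4$.

\emph{Step 1.} Putting $\wh\tau=q^{-1}\tr M^{-1}=1+o_P(1)$, we show that
\begin{equation}\label{loo}
u_i^\top M^{-1}u_i=\wh\tau\,\frac{1-\zeta_i}{1+y\tau a_i}+o_P(n^{-1/2}).
\end{equation}
The operator $M_i=M-a_ix_ix_i^\top$ is independent of $u_i$. The event $\|M-\I\|_\infty\le C\sqrt y$ is contained in each of the events $\|M_i-\I\|_\infty\le C'\sqrt y$. On the latter, $M_i^{-1}=2\I-M_i+R_i$ with $\|R_i\|_\infty\le Cy$, and $|\tr M_i^{-1}-\tr M^{-1}|\le Cy$. Since $\zeta_i=\ip{U_i}{M_i-\I}$,
\[
e_i:=u_i^\top M_i^{-1}u_i=\wh\tau-\zeta_i+\ip{U_i}{R_i}+O(1/n).
\]
By (F1), conditionally on $M_i$, the $L^4$ norms of $\zeta_i$ and $\ip{U_i}{R_i}$ are at most $Cn^{-1/2}$ and $C\sqrt{y/n}$ on that event. This proves the bound on $\zeta$, and it gives $e_i=\wh\tau(1-\zeta_i)+o_P(n^{-1/2})$.

The Sherman--Morrison formula gives $u_i^\top M^{-1}u_i=e_i/(1+ya_ie_i)$. So the identity $\tr(MM^{-1})=q$ reads $n^{-1}\sum a_ie_i/(1+ya_ie_i)=1$. The left side of the equation for $\tau$ in Lemma 3 has derivative at least $1/2$ on $[0,2]$. Comparing the two equations, we get $|\wh\tau-\tau|\le C|e-\wh\tau|_1=O_P(n^{-1/2})$. Replacing $e_i$ by $\tau$ in the denominator therefore costs $O_P(yn^{-1/2})$, which proves (\ref{loo}).

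\emph{Step 2.} Let $\varrho=|D-D^*|_4=o_P(1)$ and $N=M-\nu\nu^\top$. By Lemma 1,
\begin{equation}\label{lip}
|\delta|_4+\|\wt\nu-\nu\|\le C\varrho,\qquad
\|\wt M-M\|_4+\|\wt N^{-1}-N^{-1}\|_4=o_P(1)\,q^{1/4}\varrho .
\end{equation}
We simplify $D_i=\wt\lambda(Y_i-m)^\top\wt N^{-1}(Y_i-m)$ in three stages. First, $\|m\|\le2q^{-1/2}\|\wt\nu\|=O_P(n^{-1/2}+\varrho)$, and by (\ref{basic}) the terms containing $m$ are $o_P(\|m\|)$. Second, by (\ref{basic}) and (\ref{lip}), replacing $\wt N$ by $N$ costs $o_P(\varrho)$. Third,
\[
0\le u_i^\top(N^{-1}-M^{-1})u_i\le2\ip{M^{-1}u_i}\nu^2 .
\]
Given all the $x_jx_j^\top$, the signs of the $x_j$ are independent and uniform. Khintchine's inequality and $\sum x_jx_j^\top\preceq2\I$ bound the conditional $L^8$ norm of $\ip{M^{-1}u_i}\nu$ by $Cn^{-1/2}$. So replacing $N$ by $M$ costs $O_P(1/n)$. With $\theta=\wt\lambda\wh\tau/\lambda-1=o_P(1)$, (\ref{loo}) now yields
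\begin{equation}\label{DD}
D-D^*=D^*(\theta-\zeta)+o_P(n^{-1/2}+\varrho).
\end{equation}

\emph{Step 3.} The $\Gamma_{ij}$, $i<j$, are centered and uncorrelated, with variance at most $2/n^2$. Hence
\begin{equation}\label{avg}
\ov{t\zeta}=O_P(1/n)\quad\text{for every deterministic $t$ with }|t|_\infty\le C.
\end{equation}
Since $\ov{\xi(D)}=\ov{\xi(D^*)}$, Taylor's formula gives $\ov{w(D^*)(D-D^*)}=O(\varrho^2)$. Insert (\ref{DD}), and use (\ref{avg}) and $\ov{D^*w(D^*)}\ge\beta_0/2$. This gives $\theta=o_P(n^{-1/2}+\varrho)$. Then (\ref{DD}) gives first $\varrho=O_P(n^{-1/2})$, and next $D-D^*=-s\zeta+o_P(n^{-1/2})$.

As $w'$ is uniformly continuous, $w(D)-w(D^*)=-sw'(s)\zeta+o_P(n^{-1/2})$. By (\ref{avg}), the denominators of $\mathsf a(D)$ and $\mathsf a(D^*)$ differ by $o_P(n^{-1/2})$. This proves the expansion of $\delta$. The other two bounds follow from (\ref{lip}).\eop

\subsection{Proof of the theorem}

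Let $a^0=sw(s)/(\beta\gamma)$ and $H=\cM a^0$. As $\varphi(V)=0$, we have $\ov Z_n=\varphi(V^{1/2}HV^{1/2})$. We claim that $G$ is proportional to $\I+\Delta$, where
\begin{equation}\label{Delta}
\|\Delta\|_\infty=O_P(\sqrt y),\qquad\|\Delta-H\|_\infty=o_P(\sqrt y).
\end{equation}
If $q\to\infty$, take $\Delta=\wt N-\I$. Then $\Delta-H=\cM\delta+\cM(a-a^0)-\wt\nu\wt\nu^\top$ and $\gamma\to1$, so Lemmas 1, 3 and 4 give (\ref{Delta}).

If $q$ is constant, take $\Delta=qG/\tr G-\I$. Then (\ref{Delta}) is the classical expansion (\cite{lop89}, \cite{lop97}); we recall why it needs no moment. Under $(\mathscr{A}_1)$ and $(\mathscr{A}_2)$, $(m,G)$ converges to $(0,\I)$ \cite{davies}. This pair is a zero of the sample mean of
\[
\Psi=\Big(w(D)(Y-m),\ \ w(D)\{(Y-m)(Y-m)^\top-DG/q\}+(\xi(D)-b_0)G\Big),
\]
where $D=(Y-m)^\top G^{-1}(Y-m)$. Near $(0,\I)$, $\Psi$ and its continuous derivative are bounded uniformly in $Y$. At that point the derivative of $\E\Psi$ multiplies traceless directions of $G$ by $-\beta\gamma/q$, the direction $\I$ by $-\beta$, and directions of $m$ by $-\E(w(s)+2sw'(s)/q)$. The last number is a positive multiple of $\int t^{q/2}w(t)h_q'(t)\,dt<0$. The derivative is thus invertible, and the linear expansion of Z-estimators (\cite{vdv}, Theorem 5.21) gives (\ref{Delta}).

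Now put
\[
F(T,\Delta)=\mathbb{T}\big((\I+T)^{1/2}(\I+\Delta)(\I+T)^{1/2}\big)=T+\varphi(V^{1/2}\Delta V^{1/2})+R(T,\Delta),
\]
so that $\wt T_n=F(T,\Delta)$. By Taylor's formula, (F2) and $(\mathscr{A}_4)$,
\begin{equation}\label{R}
\|R(T,\Delta)\|_\infty\le C\|\Delta\|_\infty^2,\qquad\|R(T,\Delta)-R(0,\Delta)\|_2\le C\|T\|_2\|\Delta\|_\infty^2 .
\end{equation}
Part (i) follows from (\ref{Delta}) and (\ref{R}).

For (ii), the variable $\ip{A_n}{Z(X)}$ is centered and has bounded fourth moment by (F1). So $\sqrt n\ip{A_n}{\ov Z_n}$ converges to $N(0,v^2)$, and it remains to prove that $\ip{A_n}{\wt T_n-T-\ov Z_n}=o_P(n^{-1/2})$. For constant $q$ this follows from (i).

Let $q\to\infty$. Rotating the $Y_i$ by $O$ conjugates $\Delta$ and $H$ by $O$. The function
\[
O\longmapsto\ip{A_n}{\varphi\big(V^{1/2}O(\Delta-H)O^\top V^{1/2}\big)}
\]
is centered because $\varphi(V)=0$, and its Lipschitz constant is $o_P(\sqrt y)$. The function $O\mapsto\ip{A_n}{R(0,O\Delta O^\top)}$ is centered by the remark in (F3), and its Lipschitz constant is $O_P(y)$ by (F2). By (F3), both statistics are $o_P(n^{-1/2})$. Using one or the other bound in (\ref{R}), we obtain
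\[
\ip{A_n}{\wt T_n-T-\ov Z_n}=o_P(n^{-1/2})+O_P\big(y\min(\|A_n\|_1,\|T\|_2)\big)=o_P(n^{-1/2}).
\]
\eop

\section{Proof of Theorem 4.2}

\subsection{Preliminary lemmas}

Number the sets so that $p_1$ is largest, and put $P_0=\I-P_1$, $r=q-p_1$ and $\omega=\sqrt{qr}/n$. Since $2d=\sum p_k(q-p_k)$ and $P_1g(A)P_1=0$,
\begin{equation}\label{rank}
qr/2\le d\le qr,\qquad\operatorname{rank}g(A)\le2r .
\end{equation}
Thus $\omega$ has the order of $\sqrt d/n$, and errors $o_P(\omega)$ will be negligible. Note that $r/n\le\omega$ and $y\sqrt{r/n}=\sqrt y\,\omega$. By Lemma 4 and (F1),
\begin{equation}\label{sizes}
\|\wt\nu\|=O_P(\sqrt y),\qquad\|P_0\wt\nu\|=O_P(\sqrt{r/n}),\qquad\max_i\|P_0x_i\|^2=O_P(\sqrt{r/n}).
\end{equation}
The last bound uses Chebyshev's inequality: $\|P_0x_i\|^2$ has mean $r/n$ and variance $O(r/n^2)$. Put $E_i=g(x_ix_i^\top)$ and
\[
L(v)=\tfrac12\|g(vv^\top)\|_2^2=\sum_{k>\ell}\|P_kv\|^2\|P_\ell v\|^2\le\|v\|^2\|P_0v\|^2 .
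\]
Let $S^0$ and $L^0$ be the values of $\wt S_n$ and $\wh L_n$ for the sample $(Y_i)$. With $\wt B=f(\wt N)^{-1}$,
\[
S^0=\tfrac12\tr\big(\wt Bg(\wt N)\wt Bg(\wt N)\big),\qquad L^0=\sum_iL(\wt B^{1/2}z_i).
\]

We shall use the following inequality twice. If $\max_i\|v_i\|^2\le Cy$ and $\sum v_iv_i^\top\preceq C\I$, then
\begin{equation}\label{grad}
\sum_i\ip{\nabla L(v_i)}e^2\le C'y^2\|e\|^2\qquad\text{for all }e\in\mathbb{R}^q .
\end{equation}
Indeed, $\frac12\ip{\nabla L(v)}e=\|v\|^2\ip ve-\sum_k\|P_kv\|^2\ip v{P_ke}$. The square of this is at most $2\|v\|^4(\ip ve^2+\sum_k\ip v{P_ke}^2)$, and it remains to sum over $i$.

For weights $t\in\mathbb{R}^n$ and a symmetric block diagonal $B$, put $F_i=t_iE_i$ and $F_0=\sum_{i=1}^nF_i$. Define
\[
\cQ(t,B)=\sum_{i<j}t_it_j\tr(BE_iBE_j)=\frac12\tr(BF_0BF_0)-\frac12\sum_{i=1}^n\tr(BF_iBF_i)
\]
and $W(t)=\sum_{i=0}^nF_i^2$. Uniformly for $t$ on the segment $[a,\wt a]$,
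\begin{equation}\label{W}
\|W(t)\|_\infty=O_P(y),\qquad\tr W(t)=O_P(yr),\qquad\|W(t)\|_2=O_P(y\sqrt r).
\end{equation}
To see this, note that $F_0$ has norm $O_P(\sqrt y)$ and rank at most $2r$. Moreover $E_i^2\preceq2y(x_ix_i^\top+f(x_ix_i^\top))$ and $\tr E_i^2\le2y\|P_0x_i\|^2$. This gives the first two bounds, and they imply the third.

The first lemma of this section removes the estimation of location.

\head{Lemma 5.}\textit{With $\wh B=f(\wt M)^{-1}$, we have}
\[
S^0-L^0=\cQ(\wt a,\wh B)+o_P(\omega),\qquad L^0=(\kappa+o_P(1))\,d/n .
\]

\pf Since $g(P_1vv^\top P_1)=0$, we have $\|g(vv^\top)\|_1\le4\|v\|\|P_0v\|$. So $\|g(\wt\nu\wt\nu^\top)\|_1=O_P(\omega)$, and replacing $g(\wt N)$ by $g(\wt M)$ in $S^0$ costs $O_P(\sqrt y\,\omega)$.

Next, move each $\wt B^{1/2}z_i$ linearly to $\wt B^{1/2}\sqrt{\wt a_i}\,x_i$. The intermediate vectors $v_i$ satisfy the hypotheses of (\ref{grad}). By (\ref{zi}), the derivative of $\sum L(v_i)$ is at most $Cn^{-1/2}\sum|\ip{\nabla L(v_i)}e|$, where $e=\wt B^{1/2}\wt\nu$. By (\ref{grad}) and (\ref{sizes}), the part $P_0e$ contributes $O_P(y\sqrt{r/n})$. Since $\ip{\nabla L(v)}{P_1e}=2\|P_0v\|^2\ip v{P_1e}$, the part $P_1e$ contributes at most
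\[
Cn^{-1/2}\Big(\sum_i\|P_0v_i\|^4\Big)^{1/2}\|e\|=O_P(\sqrt y\,r/n).
\]
Therefore
\begin{equation}\label{L0}
L^0=\sum_i\wt a_i^2L(\wt B^{1/2}x_i)+o_P(\omega),\qquad S^0-L^0=\cQ(\wt a,\wt B)+o_P(\omega).
\end{equation}

Now let $e=\wh B\wt\nu$. The Sherman--Morrison formula, applied in each block, gives $0\preceq\wt B-\wh B\preceq2\sum_kP_kee^\top P_k$. Also
\[
\tr(\wt BF\wt BF)-\tr(\wh BF\wh BF)=\tr\big((\wt B-\wh B)F(\wt B+\wh B)F\big).
\]
Hence $|\cQ(\wt a,\wt B)-\cQ(\wt a,\wh B)|\le C\sum_ke^\top P_kW(\wt a)P_ke$. By (\ref{sizes}) and (\ref{W}), the terms with $k\ge2$ sum to $O_P(yr/n)$. The term $k=1$ equals
\[
\|g(\wt M)P_1\wh B\wt\nu\|^2+\sum_i\wt a_i^2\|P_0x_i\|^2\ip{x_i}{P_1e}^2 .
\]
Its second part is $O_P(y\sqrt{r/n})$ by (\ref{sizes}). For the first part, put $B=f(M)^{-1}$. Lemma 4 gives
\[
\|g(\wt M)P_1\wh B\wt\nu-g(M)P_1B\nu\|^2=O_P(y\sqrt q/n).
\]
Averaging over the signs of the $x_j$, as in the proof of Lemma 4, we see that the conditional mean of $\|g(M)P_1B\nu\|^2$ is at most $C\|g(M)\|_2^2/n=O_P(yr/n)$. All these quantities are $o_P(\omega)$, and the first assertion follows.

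For the second, $L(\wt B^{1/2}x_i)=(1+o_P(1))L(x_i)$ uniformly in $i$, and $|\wt a-a|_\infty=o_P(1)$. Moreover $\E L(x_i)=y^2\sigma d/2\sim d/n^2$ and $\E L(x_i)^2\le Cd^2/n^4$. By Lemma 3, $\ov{a^2}=\kappa+o(1)$, and $1\le\ov{a^2}\le C$. Apply Chebyshev's inequality to (\ref{L0}), noting that $\omega=o(d/n)$.\eop

The next lemma handles the dependence of the weights on the directions $u_i$. Put
\[
\Omega_{ij}=\ip{E_i}{E_j}=y^2\ip{U_i}{g(U_j)},\qquad
Q=\sum_{i<j}a_ia_j\Omega_{ij},\qquad\eta_i=\sum_{j\ne i}a_j\Omega_{ij}.
\]
By (F1), for $i\ne j$,
\begin{equation}\label{Om}
\E\Omega_{ij}^2=y^4\sigma^2d\sim4d/n^4,\qquad\|\Omega_{ij}\|_{L^4}\le Cy^2q^{-1}\sqrt{r/q}\le C\sqrt d/n^2 .
\end{equation}

\head{Lemma 6.}$\cQ(\wt a,\wh B)=Q-\sum_i\alpha_i\zeta_i\eta_i+o_P(\omega)$.

\pf \emph{Step 1.} For $0\le t\le1$ let $B_t=f(M+t\cM\delta)^{-1}$ and $\psi(t)=\cQ(a+t\delta,B_t)$. Dots denote derivatives in $t$. We have $\ddot F_i=0$, $\ddot B_t\succeq0$ and, by Lemma 4,
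\[
\|\dot B_t\|_4^2+\|\ddot B_t\|_2\le C\|\cM\delta\|_4^2=o_P(\sqrt q/n).
\]
Differentiate the second expression of $\cQ$ twice. Using the Cauchy--Schwarz inequality and $\sum_i\|\dot B_tF_i\|_2^2=\tr(\dot B_t^2W)$, we get
\[
|\ddot\psi(t)|\le C\tr\big((\ddot B_t+\dot B_t^2)\,W(a+t\delta)\big)+C\|g(\cM\delta)\|_2^2+C\sum_i\delta_i^2\|E_i\|_2^2 .
\]
The first term is $o_P(y\omega)$ by (\ref{W}). By (\ref{rank}), the second is at most $C\sqrt r\,\|\cM\delta\|_4^2=o_P(\omega)$. The third is $O_P(y\sqrt{r/n})$ by (\ref{sizes}), because $\sum\delta_i^2=O_P(1)$. Hence $\psi(1)=\psi(0)+\dot\psi(0)+o_P(\omega)$.

\emph{Step 2.} Let $\pi_{ij}^k=x_i^\top P_kB_0x_j$ and $\Omega'_{ij}=\tr(B_0E_iB_0E_j)=\sum_{k\ne\ell}\pi_{ij}^k\pi_{ij}^\ell$. Then
\[
\psi(0)=\sum_{i<j}a_ia_j\Omega'_{ij},\qquad
\dot\psi(0)=\sum_i\delta_i\sum_{j\ne i}a_j\Omega'_{ij}-\sum_{h=1}^n\delta_h\vartheta_h,
\]
where $\vartheta_h=\sum_{i\ne j}\sum_{k\ne\ell}a_ia_j\pi_{ih}^k\pi_{hj}^k\pi_{ij}^\ell$. In this step, expectations and $L^p$ norms are restricted to the event $\mathcal G=\{\|f(M)-\I\|_\infty\le C\sqrt y\}$, whose probability tends to one. For $i\ne j$,
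\[
\pi_{ij}^k=\frac{x_i^\top P_kf(M_i)^{-1}x_j}{1+a_ix_i^\top P_kf(M_i)^{-1}x_i}.
\]
On $\mathcal G$ the denominator is $1+O(y)$. Also $\mathcal G$ implies $\|f(M_i)^{-1}-\I\|_\infty\le C'\sqrt y$, an event independent of $x_i$. Conditioning on the other observations and using (F1), we get for fixed $p$
\begin{equation}\label{pi}
\|\pi_{ij}^k\|_{L^p}\le\frac{C\sqrt{p_k}}n,\qquad
\|\pi_{ij}^k-x_i^\top P_kx_j\|_{L^p}\le\frac{C\sqrt{yp_k}}n,\qquad
\|\pi_{ii}^k\|_{L^p}\le\frac{Cp_k}n .
\end{equation}

Multiply each $P_kx_i$ by an independent uniform sign $\epsilon_{ik}$. This preserves the law of the sample and leaves $f(M)$ and $\mathcal G$ unchanged. In $\Omega_{ij}$, $\Omega'_{ij}$ and $\vartheta_h$, the term indexed by $(i,j,k,\ell)$ is multiplied by $\epsilon_{ik}\epsilon_{jk}\epsilon_{i\ell}\epsilon_{j\ell}$. So terms with different pairs $(\{i,j\},\{k,\ell\})$ are orthogonal. With (\ref{pi}) and H\"older's inequality, this gives
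\[
\E(\psi(0)-Q)^2+\sum_i\E\Big(\sum_{j\ne i}a_j\Omega'_{ij}-\eta_i\Big)^2\le Cn^2\sum_{k\ne\ell}\frac{yp_kp_\ell}{n^4}\le Cy\omega^2 .
\]
Likewise, separating the cases $h\notin\{i,j\}$ and $h\in\{i,j\}$,
\[
\sum_h\E\vartheta_h^2\le C\sum_{k\ne\ell}\Big(n^3\,\frac{p_k^2p_\ell}{n^6}+n^2\,\frac{p_k^3p_\ell}{n^6}\Big)\le Cy\omega^2 .
\]
Since $\sum\delta_i^2=O_P(1)$, the Cauchy--Schwarz inequality yields $\psi(1)=Q+\sum\delta_i\eta_i+o_P(\omega)$. Finally, $\sum\E\eta_i^2\le C\omega^2$ by (\ref{Om}), and $\sum(\delta_i+\alpha_i\zeta_i)^2=o_P(1)$ by Lemma 4.\eop

\head{Lemma 7.}\textit{The variable $nQ/(\kappa\sqrt{2d})$ converges in law to $N(0,1)$, and}
\[
\sum_i\alpha_i\zeta_i\eta_i=\frac{4\ov\alpha\kappa d}{nq}+o_P(\omega).
\]

\pf The kernels $\Omega_{ij}$ and $\Gamma_{ij}$ have conditional mean zero given either of their arguments. So a product of them has mean zero as soon as some index occurs only once.

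We use the theorem of de Jong (\cite{dejong}, Theorem 2.1). It states that a sum $\sum_{i<j}Q_{ij}$ of such kernels of independent variables, with variance $\varsigma^2$, is asymptotically $N(0,\varsigma^2)$ if $\max_i\sum_j\E Q_{ij}^2=o(\varsigma^2)$ and its fourth moment is $(3+o(1))\varsigma^4$. For $Q$, (\ref{Om}) gives $\varsigma^2\sim2\kappa^2d/n^2$ and the first condition. In $\E Q^4$, two disjoint pairs, each taken twice, contribute $(3+o(1))\varsigma^4$. Terms with at most three indices contribute $O(n^3d^2/n^8)$. The only other nonzero terms are the cycles of length four, which by (\ref{cycle}) contribute $O(n^4y^8\sigma^4d)=O(d/n^4)$. Both are $o(\varsigma^4)$, since $d\to\infty$.

For the second assertion, write
\[
\sum_i\alpha_i\zeta_i\eta_i=\sum_{i\ne j}\alpha_ia_j^2\Gamma_{ij}\Omega_{ij}
+\sum_{i,j,h\ \mathrm{distinct}}\alpha_ia_ja_h\Gamma_{ij}\Omega_{ih}.
\]
Every summand has second moment $O(d/n^6)$. By (\ref{cycle}), $\E\,\Gamma_{ij}\Omega_{ij}=y^3\sigma^2d$. So the first sum has mean $(4\ov\alpha\kappa+o(1))d/(nq)$, where $d/(nq)\le\omega$. Its variance is $O(n^3d/n^6)=o(\omega^2)$.

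The second sum is centered. Two of its terms are orthogonal unless they have the same set $\{i,j,h\}$, or the same pair $\{j,h\}$ and different indices $i$. The first case contributes $O(n^3d/n^6)$ to the variance. The second gives cycles of length four, and it contributes $O(n^4y^6\sigma^4d)=O(\omega^2/q^2)$.\eop

The last lemma passes from the standardized sample to the original one.

\head{Lemma 8.}\textit{We have}
\[
\wt S_n=S^0+\tfrac12\|T\|_2^2+o_P(\|T\|_2^2+\omega),\qquad\wh L_n=L^0+o_P(\|T\|_2^2+\omega).
\]

\pf Let $V_t=\I+tT$. Denote by $\mathsf S(t,O)$ and $\mathsf L(t,O)$ the two statistics computed from the sample $(V_t^{1/2}OY_i)$. By equivariance,
\[
\mathsf S(t,O)=\tfrac12\|F(tT,O\Delta O^\top)\|_2^2,\qquad\mathsf L(t,O)=\mathcal L(J),
\]
where $\mathcal L(J)=\sum_iL(Jz_i)$ and $J=f(V_t^{1/2}O\wt NO^\top V_t^{1/2})^{-1/2}V_t^{1/2}O$.

Since $F(tT,0)=tT$, (F2) gives $\|\partial_tF-T\|_2\le C\|\Delta\|_\infty\|T\|_2$ and $\|\partial_t^2F\|_1\le C\|\Delta\|_\infty\|T\|_2^2$. As $\|F\|_\infty\le C$, it follows that $\partial_t^2\mathsf S=(1+O_P(\sqrt y))\|T\|_2^2$, uniformly in $t$. By (F2) again, $O\mapsto\partial_t\mathsf S(0,O)$ has Lipschitz constant at most $C\|\Delta\|_\infty\|T\|_2$.

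For bounded $J$ we have
\[
|\mathrm D\mathcal L(J)[A]|\le Cy\|A\|_1,\qquad|\mathrm D^2\mathcal L(J)[A,A']|\le Cy\|A\|_2\|A'\|_2 .
\]
It suffices to check the first bound for $A$ of rank one, where it follows from (\ref{grad}) and $\sum z_iz_i^\top\preceq2\I$. The second follows from $|\mathrm D^2L(v)[e,e']|\le6\|v\|^2\|e\|\|e'\|$ and $\|z_i\|^2\le Cy$. By the chain rule and (F2), $|\partial_t^2\mathsf L|\le Cy\|T\|_2^2$, and $O\mapsto\partial_t\mathsf L(0,O)$ has Lipschitz constant at most $Cy\|T\|_2$.

Each of the two derivatives at $t=0$ is linear in $T$, so it has the form $\ip{\Xi(O)}T$ with $\Xi$ symmetric and $f(\Xi)=0$. Both statistics are unchanged when $(T,O)$ is replaced by $(\Sigma T\Sigma,\Sigma O)$ for a diagonal $\Sigma\in SO(q)$. Hence $\Xi(\Sigma O)=\Sigma\,\Xi(O)\Sigma$. By (F3), both derivatives are $O_P(\|T\|_2/\sqrt n)$. This is $o_P(\|T\|_2^2+\omega)$, because $n\omega\to\infty$. Taylor's formula in $t$ completes the proof.\eop

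\subsection{Proof of the theorem}

Suppose first that $q\to\infty$, so that $d\to\infty$. Since $|D-s|_\infty=o_P(1)$,
\[
\wh\gamma_n^{-2}=1-(4\ov\alpha+o_P(1))/q .
\]
By Lemma 5, $(1-\wh\gamma_n^{-2})L^0=4\ov\alpha\kappa d/(nq)+o_P(\omega)$. By Lemmas 5, 6 and 7,
\[
S^0-L^0=Q-\frac{4\ov\alpha\kappa d}{nq}+o_P(\omega).
\]
The two terms in $\ov\alpha$ cancel on addition, so $S^0-\wh\gamma_n^{-2}L^0=Q+o_P(\omega)$. Lemma 8 now gives $\wh\kappa_n=\kappa+o_P(1+\Lambda_n/d)$ and
\[
\frac{n\wt S_n/\wh\kappa_n-d}{\sqrt{2d}}
=\frac{n(\wt S_n-\wh\gamma_n^{-2}\wh L_n)}{\wh\kappa_n\sqrt{2d}}
=\frac\kappa{\wh\kappa_n}\left(\frac{nQ}{\kappa\sqrt{2d}}+(1+o_P(1))\frac{\Lambda_n}{\sqrt{2d}}+o_P(1)\right).
\]
If $\Lambda_n=O(\sqrt d)$, Lemma 7 shows that $(n\wt S_n/\wh\kappa_n-d-\Lambda_n)/\sqrt{2d}$ converges in law to $N(0,1)$. So does $(\chi_d^2(\Lambda_n)-d-\Lambda_n)/\sqrt{2d}$. The limit is continuous, so both distribution functions converge uniformly, and (i) follows. If $\Lambda_n/\sqrt d\to\infty$, the right side is at least $c\min(\Lambda_n/\sqrt d,\sqrt d)$ with probability tending to one, which proves (ii).

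Suppose now that $q$ and the partition are constant. By consistency of $(m,G)$ and the law of large numbers, $\wh\gamma_n\to\gamma>0$ in probability. Also $l_{ik}\le qD_iw(D_i)/\sum_jD_jw(D_j)=O_P(1/n)$ uniformly, so $\wh\kappa_n=O_P(1)$. Since $\sqrt n\|\wt T_n-T\|_2=O_P(1)$ by Theorem 4.1, part (ii) follows.

In (i) we have $T=O(n^{-1/2})$. By consistency and uniform continuity,
\[
\max_{i,k}\big|\,nl_{ik}-q\,s_iw(s_i)\|P_ku_i\|^2/\beta\,\big|=o_P(1).
\]
As $\E L(u_i)=d/(q(q+2))$, we get $n\wh L_n\to\kappa\gamma^2d$, and so $\wh\kappa_n\to\kappa$, in probability. By Theorem 4.1(i), $\sqrt n\,\wt T_n=\sqrt n\,T+\sqrt n\,g(H)+o_P(1)$. By (F1) and the central limit theorem, $\sqrt n\,g(H)$ converges in law to a centered Gaussian vector with covariance $2\kappa\,\mathrm{Id}$ in the $d$-dimensional range of $g$. Along any subsequence on which $\sqrt n\,T$ converges,
\[
n\wt S_n/\wh\kappa_n=\|\sqrt n\,\wt T_n\|_2^2/(2\wh\kappa_n)
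\]
therefore converges in law to $\chi_d^2(\lim\Lambda_n)$. This proves (i).\eop

\end{document}
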